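# ON THE PROOF OF POLAK'S CONVERGENCE THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *Polak's theorem concerns ascent algorithms whose merit function is bounded above, or continuous at the non-desirable points, and increases by a locally uniform amount near each such point. It states that every accumulation point lying in the domain is desirable. We derive the full theorem from one counting inequality, without subsequences or limits. For a continuous merit function, the inequality also bounds the number of iterates in a compact set of non-desirable points, independently of the initial point. A method of feasible directions serves as an illustration.*

## INTRODUCTION

Many convergence proofs in optimization have the same ending: an algorithm that makes a definite amount of progress whenever it comes near a point cannot accumulate there. Following work of Zangwill [1] and of Topkis and Veinott [2], Polak [3, theorem (17)] put this principle in a form that requires no continuity of the algorithm. Variants and comparisons appear in [4]-[7], and a recent version in [8, section 3].

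Polak's proof is already short. It extracts a convergent subsequence, shows that the merit values along it have a finite limit, and contradicts this. The purpose of this note is to remove these steps by counting the iterates in one neighborhood. The saving is necessarily modest, but the resulting proof is the simplest we know, and it gives an explicit bound.

The ingredients are familiar. Increments are already summed in [3, (24)]. Dividing the available progress by the progress per step is the standard device of complexity estimates, as in [9, section 1.2.3]. Local boundedness of the merit function occurs as a hypothesis in [7]. What we offer is the use of this count, in a single neighborhood, as the whole proof. The attributions to [7] and [9] are from memory, and we have not checked the proofs in [4]-[8] against ours, so we cannot exclude an earlier appearance of so short an argument.

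## I. THE CONVERGENCE THEOREM

Let $T\subset R^n$, and let $c:T\to R$ and $a:T\to T$ be given.

(1) **Definition:** A *run* is a sequence constructed from a point $x_0\in T$ as follows. If $c(a(x_i))>c(x_i)$, it continues with $x_{i+1}=a(x_i)$. Otherwise it ends at $x_i$. A point $z\in T$ is an *accumulation point* of the run if each neighborhood of $z$ contains $x_i$ for infinitely many $i$. Neighborhoods are taken relative to $T$.

(2) **Theorem** (Polak): Let certain points of $T$ be called *desirable*, and assume the following.

(i) A point $x\in T$ is desirable exactly when $c(a(x))\le c(x)$.

(ii) The function $c$ is continuous at each non-desirable point, or it is bounded above on $T$.

(iii) Each non-desirable point has a neighborhood on which $c(a(x))-c(x)$ is bounded below by a positive constant.

Then every finite run ends at a desirable point, and every accumulation point of an infinite run is desirable.

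*Proof:* The assertion on finite runs follows from (i). Let $z\in T$ be non-desirable. Under either alternative of (ii), $c$ is bounded above near $z$. With (iii), this gives a neighborhood $U$ of $z$ and constants $M$ and $\delta>0$ such that

$$c(x)\le M,\qquad c(a(x))\ge c(x)+\delta\qquad\text{for all }x\in U. \tag{3}$$

No step of a run lowers $c$, and each step taken from $U$ raises it by at least $\delta$. Hence, if $x_i$ lies in $U$ and so do $k$ earlier terms,

$$c(x_0)+k\delta\ \le\ c(x_i)\ \le\ M. \tag{4}$$

Thus $k\le (M-c(x_0))/\delta$. So $U$ contains only finitely many terms, and $z$ is not an accumulation point. Q.E.D.

(5) **Remark:** For comparison, the shortest form of the usual argument known to us has five steps.

- (a) Suppose that a subsequence converges to a non-desirable point.
- (b) Bound $c$ along that subsequence by (ii), and extend the bound to the whole run by monotonicity.
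- (c) Apply the convergence theorem for bounded monotone sequences.
- (d) Deduce that $c(x_{i+1})-c(x_i)\to0$.
- (e) Return to the subsequence and contradict (iii).

Both arguments must read the local bounds (3) off the hypotheses. After that, (4) replaces the subsequence, the extension of the bound, the two limits and the contradiction. In particular, step (c) rests on the completeness of $R$, whereas the count uses only the Archimedean property.

(6) **Remark:** Accumulation points are taken in $T$. This is also their meaning in [3], where (iii) is applied to them, and it is automatic when $T$ is closed. The conclusion cannot extend to points outside $T$. For example, $T=(0,1]$, $c(x)=-x$ and $a(x)=x^2$ satisfy (i)-(iii) with $1$ as the only desirable point, while the run from $1/2$ tends to $0$.

(7) **Remark:** The count uses only three facts: $c\le M$ on $U$, the values $c(x_i)$ never decrease, and they increase by at least $\delta$ when $x_i\in U$. The assertion on accumulation points therefore holds in any topological space. It also holds for sequences $x_{i+1}\in A(x_i)$ with nondecreasing $c(x_i)$, where $A$ is a point-to-set map, provided the lower bound in (iii) holds for $c(y)-c(x)$ uniformly in $y\in A(x)$.

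## II. BOUNDS INDEPENDENT OF THE INITIAL POINT

The proof of theorem (2) is complete. We now show that under the first alternative of (ii), inequality (4) says more.

(8) **Corollary:** Assume (i) and (iii), and let $c$ be continuous at each non-desirable point. Then each such point has a neighborhood containing at most one term of any run. Consequently, for each compact set $K\subset T$ of non-desirable points, there is an integer $N(K)$ such that no run has more than $N(K)$ terms in $K$.

*Proof:* Shrink $U$ in (3) to an open neighborhood of $z$ on which $|c(x)-c(z)|\le\delta/3$, and take $M=c(z)+\delta/3$. If a run meets $U$, discard the terms before its first one in $U$. What remains is a run with $x_0\in U$, and (4) gives $k\delta\le2\delta/3$, so $k=0$. For the second assertion, cover $K$ by finitely many such neighborhoods and let $N(K)$ be their number. Q.E.D.

This is a form of the familiar principle of topological dynamics that points where a Lyapunov function changes strictly are wandering.

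(9) **Remark:** The corollary fails if $c$ is only bounded above. Let $T=\{0,1,1/2,1/3,\dots\}$, with $c(0)=-2$ and $c(1/j)=-j$. Let $a(0)=a(1)=1$, and $a(1/j)=1/(j-1)$ for $j\ge2$. The point $1$ is desirable, and at every other point a step raises $c$ by $1$, so (i)-(iii) hold. Yet any neighborhood of $0$ contains arbitrarily many terms of the run from $1/j$ as $j$ grows. Thus the dependence on $x_0$ in (4) is unavoidable in general.

## III. A METHOD OF FEASIBLE DIRECTIONS

We illustrate these results on the first application in [3], a method of Zoutendijk's type [10].

(10) **Assumption:** The functions $f^0,\dots,f^m:R^n\to R$ are continuously differentiable. Either $\Omega=\{x\mid f^j(x)\le0,\ j=1,\dots,m\}$ is compact, or all sublevel sets of $f^0$ are bounded. The set $S\subset R^n$ is a compact neighborhood of the origin.

(11) **Definition:** For $x\in\Omega$ and $\alpha\ge0$, put

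$$J_\alpha(x)=\{0\}\cup\{j\ge1\mid f^j(x)\ge-\alpha\},\qquad \varphi_\alpha(x)=\min_{h\in S}\ \max_{j\in J_\alpha(x)}\langle\nabla f^j(x),h\rangle .$$

Since $0\in S$, we have $\varphi_\alpha(x)\le0$.

(12) **Algorithm:** Fix $\varepsilon>0$ and $\theta\in(0,1]$. The successor $a(x)$ of $x\in\Omega$ is obtained as follows.

*Step 1:* If $\varphi_0(x)=0$, put $a(x)=x$ and stop.

*Step 2:* Let $\alpha(x)$ be the first $\alpha$ among $\varepsilon,\varepsilon/2,\varepsilon/4,\dots$ with $\varphi_\alpha(x)<-\alpha$. Choose $h(x)\in S$ attaining $\varphi_{\alpha(x)}(x)$.

*Step 3:* Let $L(x)$ consist of the points $y=x+th(x)$, $t\ge0$, for which the segment $[x,y]$ lies in $\Omega$. Choose $a(x)\in\Omega$ with

$$f^0(x)-f^0(a(x))\ \ge\ \theta\Big(f^0(x)-\min_{y\in L(x)}f^0(y)\Big).$$

The minimum exists by (10), because $L(x)$ is a nonempty closed subset of $\Omega$. Taking $a(x)$ to be the minimizer nearest to $x$ gives the iterates of [3, algorithm (28)], which merely postpones the test in step 1. The case $\theta<1$ is the inexact search of [3, proposition (43)].

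(13) **Theorem:** Under assumption (10), step 2 terminates whenever it is reached. A sequence generated by (12) either ends at a zero of $\varphi_0$, or is infinite and accumulates only at zeros of $\varphi_0$. The number of its terms in a compact set $K\subset\{x\in\Omega\mid\varphi_0(x)<0\}$ has a bound independent of the initial point.

*Proof:* Take the closed set $T=\Omega$ and the continuous function $c=-f^0$, and call the zeros of $\varphi_0$ desirable. Then (ii) holds. We verify (iii) along the lines of [3], using one fixed direction in place of the continuity of a min-max function.

Let $\varphi_0(z)<0$, and let $\bar h\in S$ attain this value. For a sufficiently small $\alpha=\varepsilon/2^p$, the inequalities

$$\langle\nabla f^j(x),\bar h\rangle<-\alpha\quad(j\in J_0(z)),\qquad f^j(x)<-\alpha\quad(j\notin J_0(z)) \tag{14}$$

hold at $x=z$, and hence throughout a closed ball $B$ centered at $z$.

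Let $x\in B\cap\Omega$. The second group in (14) gives $J_\alpha(x)\subset J_0(z)$, and the first then gives $\varphi_\alpha(x)<-\alpha$. Since $\varphi_0(x)\le\varphi_\alpha(x)<0$, step 2 is reached, and it terminates with $\alpha(x)\ge\alpha$. Writing $J=J_{\alpha(x)}(x)$, we obtain

$$\langle\nabla f^j(x),h(x)\rangle<-\alpha\quad(j\in J),\qquad f^j(x)<-\alpha\quad(j\notin J). \tag{15}$$

The functions $f^j(x+th)$ and $\langle\nabla f^j(x+th),h\rangle$ are uniformly continuous in $(x,h,t)\in B\times S\times[0,1]$. So there is a $\tau\in(0,1]$, independent of $x$, $h$ and $j$, such that for $0\le t\le\tau$ each differs by at most $\alpha/2$ from its value at $t=0$. For these $t$, (15) and the mean value theorem give

$$f^j(x+th(x))\le f^j(x)-\alpha t/2\quad(j\in J),\qquad f^j(x+th(x))<0\quad(j\notin J). \tag{16}$$

Therefore $x+\tau h(x)\in L(x)$. As $0\in J$, step 3 yields $c(a(x))-c(x)\ge\theta\alpha\tau/2$, which is (iii).

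In particular, $c(a(z))>c(z)$ at every non-desirable $z$. Since desirable points are fixed by $a$, (i) holds too. Theorem (2) and corollary (8) now apply. Q.E.D.

## CONCLUSION

Polak's theorem, under both of its alternative hypotheses, reduces to inequality (4): a neighborhood on which the merit function is bounded above, and from which each step gains a fixed amount, can be visited only finitely often. When the merit function is continuous, any algorithm that satisfies Polak's hypotheses also obeys the uniform bound of corollary (8), with no further verification.
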